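\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\bk}{\boldsymbol\kappa}
\allowdisplaybreaks

\begin{document}

\title{Fixed-Time Resilient Integral Reinforcement Learning From Poisoned Replay Data for Input-Constrained Systems With Unknown Lipschitz Drift: Guaranteed Confinement and a Sharp Attack Margin}
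\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
\maketitle

\begin{abstract}
This paper determines how much resilience is lost when a saturated fixed-time controller is learned from trajectories that were themselves recorded under false-data-injection attacks and disturbances. The plant is control affine, with a known input matrix and an unknown Lipschitz drift obeying known bounds. The replay data are assumed to determine the drift over the operating region up to a small error and an unmeasured adversarial bias of level $\mu$, as a sufficiently dense stack does. Suppose that some controller that knows the drift keeps the state in the region and settles it in a given set by time $T$, with positive slack, against all adversaries of level $\kappa+2\mu$. A critic-only learner tuned to that slack then does the same against level $\kappa$, by time $T$ plus two sampling periods. Its weights converge exactly in fixed time from any initialization. No admissible warm start, smooth Hamilton--Jacobi--Isaacs solution, or confinement of the learning trajectory is assumed. The loss $2\mu$ is sharp: for any smaller loss, planar examples defeat every causal learner, whatever the amount of data. In dimension at least three, the learner is also optimal for every apparent drift: up to the slack and two sampling periods, no deterministic sampled-data controller guarantees more on the Lipschitz plants that can be disguised as that drift. The price is a sampled-data policy and a tabular critic of size exponential in the state dimension.
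\end{abstract}

\begin{IEEEkeywords}
Data poisoning, false-data-injection attacks, fixed-time stability, input constraints, integral reinforcement learning.
\end{IEEEkeywords}

\section{Introduction}

An adversary who can inject false data into an actuator can also do so while the controller is collecting its training data. A false-data-injection (FDI) signal that depends on the state cannot be told apart from a change in the drift, so the stored trajectories may describe a plant different from the one to be controlled. When the actuators saturate, high gain cannot simply overpower this error. This paper determines which recovery deadlines, operating regions, and residual sets a learning controller can still guarantee.

Integral reinforcement learning (IRL) avoids evaluating the drift by working with finite trajectory windows \cite{Vrabie}, and experience replay replaces persistent excitation by a condition on stored data \cite{Modares}. Two-power feedback \cite{Polyakov} has been used to obtain fixed-time learning for safety-critical control, secure formation control, and zero-sum games \cite{Kokolakis,Gong,Wang}. Vu and Doan \cite{VD} combined these tools for input-constrained plants with unknown drift, FDI attacks, and disturbances. Their main result \cite[Thm.~3]{VD} is practical fixed-time boundedness of the state and the critic error. It is conditional on the trajectory staying in the operating region, and \cite[Rem.~2]{VD} identifies certified regions and invariance during learning as an open problem. It also requires a smooth solution of the Hamilton--Jacobi--Isaacs (HJI) equation, and its residual bound contains terms that persist when the attack and the approximation error vanish.

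Related work relaxes some of these features. The deadline is made assignable in \cite{VDpre}, still under confinement and smoothness hypotheses. Exact critic convergence is obtained in \cite{Vinv} when the Bellman data are exact. Invariance is addressed in \cite{Vsafe} for plants without attacks, by means of a prescribed barrier-type value function, feasibility conditions, and a predictive warm start.

Finite abstractions offer a different route. For known models they yield nearly time-optimal controllers \cite{Mazo,Reissig}, and they are robustly complete: they find a controller whenever a slightly more perturbed plant admits one \cite{Liu1,Liu2,LiLiu}. Sound abstractions can also be built from samples \cite{Kazemi}. Data poisoning has been studied mainly for linear data-driven control, where damaging attacks \cite{Russo,Digge} and impossibility results for arbitrarily corrupted outputs \cite{Shinohara} are known. These results do not appear to give the exact cost of bounded poisoning for a saturated nonlinear plant.

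Four results are obtained here. First, for Lipschitz drifts with known bounds and informative replay data poisoned at level $\mu$, a critic-only learner achieves against adversaries of level $\kappa$ every deadline and residual set that a controller knowing the drift achieves, with slack, against level $\kappa+2\mu$ (Theorem~\ref{thm:main}). The delay is two sampling periods, confinement is proved, and the critic error vanishes in fixed time from arbitrary weights. Second, under the HJI hypothesis of \cite{VD} this gives a two-power deadline with residual constant $(\kappa+2\mu)^2$ and no learning terms (Corollary~\ref{cor:hji}). The main theorem also covers plants with fewer inputs than states, for which the HJI equation of \cite{VD} has no smooth positive definite solution near the origin (Proposition~\ref{prop:nohji}). Third, no causal learner can lower the loss $2\mu$ in general (Theorem~\ref{thm:sharp}). Fourth, in dimension at least three the learner is optimal for each apparent drift among deterministic sampled-data controllers, up to the slack and the delay (Theorem~\ref{thm:every}).

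The plant and the two-power form of the update are those of \cite{VD}, but the critic, the policy, and the data condition are different. Remarks~\ref{rem:rank} and~\ref{rem:cont} show that neither the rank condition of \cite{VD} alone nor a continuous static policy could deliver Theorem~\ref{thm:main}. Several tools are borrowed. The discretization follows \cite{Liu1,Liu2}, the integral data follow \cite{Parikh}, and discounting a safety game to obtain a contraction appears in \cite{Fisac}. Flows of max-norm contractions go back to \cite{Borkar}, and the shadow trajectory in Lemma~\ref{lem:complete} is in the spirit of control with a guide \cite{KS}. Paying twice for an estimation error is familiar from minimum-distance estimation \cite{DL}.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

\textbf{Notation:} The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\B$ is the closed Euclidean unit ball. Sums of sets are Minkowski sums, and $\mathcal X\ominus s=\{x:x+s\B\subset\mathcal X\}$. A scalar added to a vector is added to each entry. All signals are measurable.

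\begin{lemma}[Two-power comparison \cite{Polyakov}]\label{lem:comp}
Let $c_1,c_2>0$ and $0<q<1<r$. If $\Lambda$ is positive and locally absolutely continuous on an interval, and $\dot\Lambda\le-c_1\Lambda^q-c_2\Lambda^r$ almost everywhere on it, then the interval has length at most $\frac1{c_1(1-q)}+\frac1{c_2(r-1)}$.
\end{lemma}

\begin{proof}
The length is at most $\int_0^\infty(c_1s^q+c_2s^r)^{-1}ds$. Split this integral at $s=1$.
\end{proof}

\subsection{Problem Formulation}

The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)(u+a)+d=:F(x,u,w),
\end{equation}
with state $x\in\R^n$, input $u\in\cU=(-\lambda,\lambda)^m$, FDI signal $a$, disturbance $d$, and $w=\col(a,d)$. With $G(x)=[\,g(x)\;\;I_n\,]$ one has $F=f+gu+Gw$. The state is measured, but $w$ is never measured. The operating region $\Omega$ is compact, and $0\in\inte\Omega$.

\begin{assumption}[Plant regularity]\label{ass:plant}
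The maps $f$ and $g$ are bounded and Lipschitz on $\R^n$, and $f(0)=0$. The map $g$ is known. For $f$, only upper bounds on its norm and Lipschitz constant are known.
\end{assumption}

Maps that are locally Lipschitz on $\Omega$, as in \cite{VD}, have bounded Lipschitz extensions, so working on $\R^n$ loses nothing.

Fix a compact convex set $\cZ=-\cZ\subset\R^{m+n}$, and let $|w|_{\cZ}=\inf\{\kappa\ge0:w\in\kappa\cZ\}$. A signal has \emph{level} $\kappa$ if $w(t)\in\kappa\cZ$ almost everywhere. Finite energy is not required. Two choices of interest are
\begin{align}
\cZ&=\{w:\gamma_a^2a^\top\mathbf Ta+\gamma_d^2d^\top\mathbf Sd\le1\},\label{eq:ell}\\
\cZ&=[-1,1]^m\times\{0\}.\label{eq:box}
\end{align}
The first uses the positive definite game weights of \cite{VD}. The second describes pure FDI attacks.

Weaker adversaries should lead to smaller residual errors. The specification therefore consists of levels $\bk=(\kappa_1,\dots,\kappa_J)$, with $0\le\kappa_1\le\dots\le\kappa_J$, and closed residual sets $\cT_1\subset\dots\subset\cT_J\subset\Omega$. The controller is not told which level is active.

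\begin{definition}[Deadline with slack]\label{def:deadline}
A controller \emph{meets the deadline $T$ from $x_0$ at levels $\bk$ with slack $\epsilon\ge0$} if, for every $j$, every $w$ of level $\kappa_j$, and every $e$ with $\|e(t)\|\le\epsilon$, the solution of $\dot x=F(x,u,w)+e$, $x(0)=x_0$, satisfies
\[
x(t)\in\Omega\ominus\epsilon\quad(t\ge0),\qquad
x(t)\in\cT_j\ominus\epsilon\quad(t\ge T).
\]
\end{definition}

\begin{definition}[Informed benchmark]
An \emph{informed strategy} maps signals $(w,e)$ to inputs with values in the closure $\bar\cU$, and is nonanticipative \cite{EK}: signals that agree almost everywhere on $[0,t]$ produce inputs that do so too. The infimum of the deadlines met from $x_0$ by informed strategies, at levels $\bk$ with slack $\epsilon$, is denoted by $T^*_\epsilon(x_0;f,\bk)\in[0,\infty]$.
\end{definition}

An informed strategy may use $f$, $x_0$, and the current value of the attack. Every deterministic causal controller with well-defined trajectories induces one, so no such controller with slack $\epsilon$ beats $T^*_\epsilon$.

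In \cite{VD}, feasibility is instead expressed by a positive definite $V\in C(\Omega)\cap C^1(\Omega\setminus\{0\})$ that satisfies, with equality,
\begin{equation}\label{eq:hji}
\min_{u\in\cU}\max_{w}\big[Q(x)+U(u)-|w|_{\cZ}^2+\nabla V^\top F(x,u,w)\big]\le0 .
\end{equation}
Here $\cZ$ is given by \eqref{eq:ell}, and
\begin{align*}
Q(x)&=x^\top Q_xx+b_\alpha\|x\|^{2\alpha}+b_\beta\|x\|^{2\beta},\\
U(u)&=2\lambda\textstyle\sum_i R_i\int_0^{u_i}\tanh^{-1}(s/\lambda)\,ds\ge0,
\end{align*}
with $Q_x>0$, $b_\alpha,b_\beta>0$, $0<\alpha<1<\beta$, and $R=\diag(R_i)>0$. The minimizer in \eqref{eq:hji} is $u^*=-\lambda\tanh(\frac1{2\lambda}R^{-1}g^\top\nabla V)$. This hypothesis is restrictive.

\begin{proposition}[Obstruction to the HJI hypothesis]\label{prop:nohji}
Let Assumption~\ref{ass:plant} hold and $\operatorname{rank}g(0)<n$. Then no positive definite $V\in C(\Omega)\cap C^1(\Omega\setminus\{0\})$ satisfies \eqref{eq:hji} on a punctured neighborhood of the origin.
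\end{proposition}

\begin{proof}
Take a unit vector $p$ with $g(0)^\top p=0$, and a closed ball $B\subset\Omega$ centered at the origin. For small $s>0$, let $x_s\ne0$ minimize $V$ on $B\cap\{p^\top x\ge s\}$. Since $V(x_s)\le V(sp)\to0$, one has $x_s\to0$. Hence $x_s\in\inte B$ for small $s$, and $\nabla V(x_s)$ is a nonnegative multiple of $p$.

There is a constant $C$ such that $|p^\top(f(x)+g(x)u)|\le C\|x\|$ for all $u\in\cU$. The choice $a=0$, $d=C\|x_s\|p$ therefore gives $\nabla V^\top F\ge0$ at $x_s$ for every $u$. The left side of \eqref{eq:hji} is thus at least $b_\alpha\|x_s\|^{2\alpha}-\gamma_d^2C^2\|\mathbf S\|\|x_s\|^2$, which is positive for small $s$.
\end{proof}

Solutions of \eqref{eq:hji} outside a ball are not excluded, and Corollary~\ref{cor:hji} covers them.

\section{Critic-Only Fixed-Time Learning From Poisoned Replay}

\subsection{Sampling and Quantization}

Fix a slack $\epsilon>0$, a poisoning bound $\mu\ge0$, and a horizon $\bar T>0$. Choose $M$ and $\ell$ so that $F(\cdot,u,w)$ and $G(\cdot)w$ are bounded by $M$ and $\ell$-Lipschitz for all $u\in\bar\cU$ and $w\in(\kappa_J+2\mu)\cZ$. Choose any sampling period $\tau>0$ such that
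\begin{equation}\label{eq:h}
h:=\tau(M+\epsilon)\le\epsilon/3,\qquad \ell h\le\epsilon/16 .
\end{equation}
Take a lattice $\mathbb L\subset\R^n$ with a rounding map $x\mapsto[x]\in\mathbb L$, and a finite set $\cV\subset\cU$, such that
\begin{equation}\label{eq:quant}
\|x-[x]\|\le\frac{\tau\epsilon}8,\qquad
\min_{v\in\cV}\sup_{x}\|g(x)(u-v)\|\le\frac\epsilon8
\end{equation}
for all $x\in\R^n$ and $u\in\bar\cU$. The critic nodes are $\cS=\mathbb L\cap(\Omega\ominus h)$.

\subsection{Experience Replay and Data Informativity}

The stack consists of $N$ trajectory windows $I_i=[t_i-\Delta T,t_i]$ in $\Omega$, recorded before deployment under arbitrary inputs. Each window provides the measurable quantity
\begin{align}
Y_i&=x(t_i)-x(t_i-\Delta T)-\int_{I_i}g(x)u\,dt\notag\\
&=\int_{I_i}\big(f(x)+G(x)w\big)dt.\label{eq:Y}
\end{align}

\begin{assumption}[Informativity up to poisoning]\label{ass:data}
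For each $z\in\cS$, the stack provides a vector $y(z)$ with
\begin{equation}\label{eq:data}
y(z)\in f(z)+\mu G(z)\cZ+\tfrac\epsilon8\B .
\end{equation}
\end{assumption}

The bias may vary arbitrarily from node to node. Two kinds of stack satisfy this assumption.

\begin{lemma}[Sufficient replay conditions]\label{lem:data}
Let the recorded adversary have level $\kappa_0$ and energy $\sum_i\int_{I_i}|w|_{\cZ}^2dt\le E$.

(a) \emph{Coverage.} Let $f+Gw$ be $\ell_0$-Lipschitz for all $w\in\kappa_0\cZ$. Suppose that for each $z\in\cS$ at least $N_0\ge1$ windows stay within $\epsilon/(8\ell_0)$ of $z$, and let $y(z)$ be the mean of their $Y_i/\Delta T$. Then \eqref{eq:data} holds with
\[
\mu=\min\big\{\kappa_0,\sqrt{E/(N_0\Delta T)}\big\}.
\]

(b) \emph{Finite excitation.} Let $\|f-\Theta\zeta\|\le\bar\varepsilon$ on $\Omega$, for a known continuous vector $\zeta$ and an unknown matrix $\Theta$. Put $Z_i=\int_{I_i}\zeta(x)dt$, and suppose that $\Psi=\sum_iZ_iZ_i^\top>0$. Let $p_i(z)=Z_i^\top\Psi^{-1}\zeta(z)$ and $y(z)=\sum_ip_i(z)Y_i$. Then \eqref{eq:data} holds with $\mu=0$ provided that, on $\cS$,
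\[
\bar\varepsilon\Big(1+\Delta T\sum_i|p_i(z)|\Big)
+\bar G\|\zeta(z)\|\sqrt{\frac{E\,\Delta T}{\lambda_{\min}(\Psi)}}\le\frac\epsilon8,
\]
where $\bar G=\sup\{\|G(x)w\|:x\in\Omega,\ w\in\cZ\}$.
\end{lemma}

\begin{proof}
(a) Let $\bar w$ be the mean of $w$ over the selected windows. By \eqref{eq:Y}, $\|y(z)-f(z)-G(z)\bar w\|\le\epsilon/8$. By convexity, $|\bar w|_{\cZ}$ is at most the mean of $|w|_{\cZ}$. That mean is at most $\kappa_0$ and, by the Cauchy--Schwarz inequality, at most $\sqrt{E/(N_0\Delta T)}$.

(b) One has $\sum_ip_iZ_i=\zeta(z)$. With $\tilde f=f-\Theta\zeta$, it follows that
\[
y(z)-f(z)=-\tilde f(z)+\sum_ip_i\int_{I_i}(\tilde f+Gw)\,dt .
\]
Moreover, $\sum_ip_i^2=\zeta(z)^\top\Psi^{-1}\zeta(z)$ and $\sum_i\|\int_{I_i}Gw\,dt\|^2\le\bar G^2E\Delta T$. The Cauchy--Schwarz inequality gives the claim.
\end{proof}

In case (a) one window may serve many nodes, and $O(\epsilon^{-n})$ suitably placed short windows give $\mu=\kappa_0$. If the adversary has a fixed energy budget, repeated windows make $\mu$ arbitrarily small.

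\subsection{Finite-Window Bellman--Isaacs Residual}

Since $g$ is known, a recorded increment can be replayed with a different input. For $z\in\cS$ and $v\in\cV$, let $\cP_j(z,v)$ be the set of lattice points in
\begin{equation}\label{eq:post}
z+\tau\big(y(z)+g(z)v+(\kappa_j+\mu)G(z)\cZ+\tfrac\epsilon2\B\big).
\end{equation}
These sets are finite, increase with $j$, and are nonempty by \eqref{eq:quant}.

The argument of the critic is $\sigma=(z,j,k)$. Here $z\in\mathbb L$ is the rounded state, $j\in\{1,\dots,J\}$ records the highest level revealed so far, and $k\in\{0,\dots,K\}$, with $K=\lceil\bar T/\tau\rceil$, counts the periods left before the deadline. The permitted arguments form the finite set
\[
\Sigma=\{(z,j,k):z\in\cS,\ \text{and }z\in\cT_j\ominus h\text{ if }k=0\}.
\]
For $\sigma\in\Sigma$ and $v\in\cV$, the successor set $\cN(\sigma,v)$ consists of the triples $(z',j',k')$ with $z'\in\cP_J(z,v)$,
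\[
j'=\min\{i\ge j:z'\in\cP_i(z,v)\},\qquad k'=\max\{k-1,0\}.
\]

The critic has $L=|\Sigma|$ weights. Its value is $\hat V(\sigma)=\hat W_\sigma$ for $\sigma\in\Sigma$, and $\hat V(\sigma)=1$ otherwise. For a fixed $\rho\in(0,1)$, define
\begin{equation}\label{eq:bell}
\mathcal B(\hat W)_\sigma=\rho\min_{v\in\cV}\max_{\sigma'\in\cN(\sigma,v)}\hat V(\sigma').
\end{equation}
The Bellman--Isaacs residual is $s=\hat W-\mathcal B(\hat W)$. It is computed from the stack, without evaluating $f$ or $\dot x$.

\subsection{Fixed-Time Critic Update and Induced Policy}

With $0<q<1<r$, the weights follow
\begin{equation}\label{eq:update}
\dot{\hat W}_\sigma=-\Gamma\big(|s_\sigma|^q+|s_\sigma|^r\big)\sgn(s_\sigma),\qquad\sigma\in\Sigma,
\end{equation}
where the gain $\Gamma>0$ is chosen so that
\begin{equation}\label{eq:TW}
T_W:=\frac1{\Gamma(1-\rho)}\Big(\frac1{1-q}+\frac1{r-1}\Big)\le\tau .
\end{equation}
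The policy is greedy with respect to the critic, as described in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Fixed-Time Learning From Poisoned Replay}\label{alg}
\begin{algorithmic}[1]
\State From $t=0$, run \eqref{eq:update} with arbitrary $\hat W(0)$. On $[0,\tau)$, apply any input in $\cU$.
\State At $t=\tau$, set $z_0=[x(\tau)]$ and find the least $k_0$ with $\hat V(z_0,1,k_0)=0$. If there is none, report that no certificate exists. Otherwise set $\sigma_0=(z_0,1,k_0)$.
\For{$i=0,1,\dots$}
\State Hold on $[(i+1)\tau,(i+2)\tau)$ a minimizer $v_i$ in \eqref{eq:bell} for $\sigma=\sigma_i$.
\State Let $\sigma_{i+1}$ be the element of $\cN(\sigma_i,v_i)$ whose first entry is $[x((i+2)\tau)]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Size of the critic]
For a fixed plant and small $\epsilon$, one may take $\tau$ of order $\epsilon$, which gives $L=O(J\bar T\epsilon^{-2n-1})$. The construction establishes what can be guaranteed. It is not proposed as an efficient method in high dimension.
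\end{remark}

\section{Stability Analysis}

The critic is analyzed first. Its limit is then compared with the physical plant and with the informed benchmark, and each comparison costs $\mu$.

\subsection{Exact Fixed-Time Convergence of the Critic}

\begin{theorem}[Exact convergence of the critic]\label{thm:critic}
The map $\mathcal B$ has a unique fixed point $W$, and $W\in[0,1]^L$. For every $\hat W(0)\in\R^L$, every maximal solution of \eqref{eq:update} is defined on $[0,\infty)$ and equals $W$ for all $t\ge T_W$.
\end{theorem}

\begin{proof}
Minima and maxima are nonexpansive in $\|\cdot\|_\infty$, so $\mathcal B$ is a $\rho$-contraction. It maps $[0,1]^L$ into itself, which proves the first claim.

The right side of \eqref{eq:update} is continuous, so $C^1$ solutions exist locally. Put $\widetilde W=\hat W-W$ and $\Lambda=(1-\rho)\|\widetilde W\|_\infty$. If $\widetilde W_\sigma=\|\widetilde W\|_\infty$, then
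\[
s_\sigma=\widetilde W_\sigma-\big(\mathcal B(\hat W)-\mathcal B(W)\big)_\sigma\ge\Lambda .
\]
Likewise, $s_\sigma\le-\Lambda$ if $\widetilde W_\sigma=-\|\widetilde W\|_\infty$. The function $\|\widetilde W\|_\infty$ is locally Lipschitz, and almost everywhere its derivative equals that of a signed entry attaining the maximum. Hence
\[
\dot\Lambda\le-\Gamma(1-\rho)(\Lambda^q+\Lambda^r)
\]
almost everywhere. Thus $\Lambda$ is nonincreasing and solutions are global. By Lemma~\ref{lem:comp}, $\Lambda$ vanishes from time $T_W$ on.
\end{proof}

\begin{lemma}[Zero set of the critic]\label{lem:zero}
Let $\Sigma_0=\{\sigma\in\Sigma:W_\sigma=0\}$.

(a) If $\sigma\in\Sigma_0$ and $v$ is a minimizer in \eqref{eq:bell} for $\hat W=W$, then $\cN(\sigma,v)\subset\Sigma_0$.

(b) If $\mathcal C\subset\Sigma$ and each $\sigma\in\mathcal C$ admits $v$ with $\cN(\sigma,v)\subset\mathcal C$, then $\mathcal C\subset\Sigma_0$.
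\end{lemma}

\begin{proof}
Part (a) holds because the limiting critic is nonnegative and equals one outside $\Sigma$. In (b), $W=\mathcal B(W)$ gives $\max_{\mathcal C}W_\sigma\le\rho\max_{\mathcal C}W_\sigma$, so this maximum is zero.
\end{proof}

\subsection{Fixed-Time Stability of the Learned System}

Assumptions~\ref{ass:plant} and~\ref{ass:data} are in force throughout this subsection.

\begin{lemma}[The replay model contains the plant]\label{lem:sound}
Let $[x(t)]=z\in\cS$, let $u=v\in\cV$ on $[t,t+\tau)$, and let $w$ have level $\kappa_j$. Then the solution of \eqref{eq:plant} stays in $z+h\B$ on $[t,t+\tau]$, and $[x(t+\tau)]\in\cP_j(z,v)$.
\end{lemma}

\begin{proof}
The distance to $z$ is at most $\tau\epsilon/8+\tau M\le h$. Let $\bar w\in\kappa_j\cZ$ be the mean of $w$ over the interval. Freezing the state at $z$ and rounding both endpoints gives
\[
\big\|[x(t+\tau)]-z-\tau F(z,v,\bar w)\big\|\le\tau\ell h+\frac{\tau\epsilon}4\le\frac{5\tau\epsilon}{16}.
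\]
By \eqref{eq:data} and the convexity and symmetry of $\cZ$,
\[
F(z,v,\bar w)\in y(z)+g(z)v+(\kappa_j+\mu)G(z)\cZ+\tfrac\epsilon8\B .
\]
Since $5/16+1/8<1/2$, the point $[x(t+\tau)]$ lies in \eqref{eq:post}.
\end{proof}

The converse comparison must bridge a gap in information. An informed strategy reacts to the current attack, whereas the learner fixes its input for a whole period. The gap is closed by showing each adversarial move to the informed strategy one period late, in such a way that the errors do not accumulate.

\begin{lemma}[Informed strategies yield certificates]\label{lem:complete}
Suppose that an informed strategy meets the deadline $k\tau$, with $k\in\{0,\dots,K\}$, from $x_0$ at levels $\bk+2\mu$ with slack $\epsilon$. Then $(z_0,1,k)\in\Sigma_0$ for every $z_0\in\mathbb L$ with $\|z_0-x_0\|\le h$.
\end{lemma}

\begin{proof}
A history-dependent choice of $v_i$ will be constructed under which every sequence $\sigma_i=(z_i,j_i,k_i)$, with $\sigma_0=(z_0,1,k)$ and $\sigma_{i+1}\in\cN(\sigma_i,v_i)$, stays in $\Sigma$. The set of all triples occurring in these sequences then satisfies Lemma~\ref{lem:zero}(b), which proves the claim.

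Alongside the sequence, run the informed strategy from $x_0$ against signals that take constant values $(w_i,e_i)$ on $[i\tau,(i+1)\tau)$. Denote its trajectory by $\xi$, and put $\xi_i=\xi(i\tau)$. The induction hypothesis at stage $i$ is that the pairs $(w_l,e_l)$, $l\le i$, have been defined and satisfy
\begin{gather}
w_l\in(\kappa_{j_i}+2\mu)\cZ,\qquad\|e_l\|\le\epsilon,\label{eq:H1}\\
z_i-\xi_i=z_0-x_0+\tau\big(G(z_i)w_i+e_i\big).\label{eq:H2}
\end{gather}
It holds for $i=0$ with $(w_0,e_0)=(0,0)$.

\emph{Membership in $\Sigma$.} By \eqref{eq:H2}, $\|z_i-\xi_i\|\le2h$. Extend the signals defined so far by zero. By nonanticipativity, $\xi$ on $[0,(i+1)\tau]$ does not depend on the extension. By \eqref{eq:H1} and Definition~\ref{def:deadline}, $\xi_i\in\Omega\ominus\epsilon$. If $k_i=0$, then $i\ge k$, and also $\xi_i\in\cT_{j_i}\ominus\epsilon$. Since $3h\le\epsilon$, it follows that $\sigma_i\in\Sigma$.

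\emph{Choice of the input.} Let $\bar u\in\bar\cU$ be the mean of the informed input on $[i\tau,(i+1)\tau)$, and let $v_i\in\cV$ approximate $\bar u$ as in \eqref{eq:quant}. On this interval $\|\xi(t)-z_i\|\le3h$. Since $F$ is affine in $u$,
\begin{equation}\label{eq:xi}
\xi_{i+1}=\xi_i+\tau\big(F(z_i,v_i,w_i)+e_i+\delta_i\big),
\end{equation}
where $\|\delta_i\|\le3\ell h+\epsilon/8\le5\epsilon/16$.

\emph{Next stage.} Let $\sigma_{i+1}\in\cN(\sigma_i,v_i)$ be arbitrary. Then $z_{i+1}\in\cP_{j_{i+1}}(z_i,v_i)$. By \eqref{eq:post} and \eqref{eq:data},
\begin{equation}\label{eq:z}
z_{i+1}=z_i+\tau\big(F(z_i,v_i,w_{i+1})+\delta_i'\big)
\end{equation}
for some $w_{i+1}\in(\kappa_{j_{i+1}}+2\mu)\cZ$ and $\|\delta_i'\|\le5\epsilon/8$. In particular, $\|z_{i+1}-z_i\|\le h$. Define
\[
e_{i+1}=\delta_i'-\delta_i+\big(G(z_i)-G(z_{i+1})\big)w_{i+1}.
\]
Then $\|e_{i+1}\|\le5\epsilon/8+5\epsilon/16+\ell h\le\epsilon$. Since $j_{i+1}\ge j_i$, \eqref{eq:H1} holds at stage $i+1$. Subtracting \eqref{eq:xi} from \eqref{eq:z} and using \eqref{eq:H2} gives
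\[
z_{i+1}-\xi_{i+1}=z_0-x_0+\tau\big(G(z_i)w_{i+1}+\delta_i'-\delta_i\big),
\]
which is \eqref{eq:H2} at stage $i+1$.
\end{proof}

\begin{theorem}[Confinement and fixed-time stability of the learned system]\label{thm:main}
Let Assumptions~\ref{ass:plant} and~\ref{ass:data} hold, and let the parameters satisfy \eqref{eq:h}, \eqref{eq:quant}, and \eqref{eq:TW}. Let $x(0)=x_0$ satisfy
\begin{equation}\label{eq:feas}
T^*:=T^*_\epsilon(x_0;f,\bk+2\mu)<\bar T .
\end{equation}
Then, for every $\hat W(0)\in\R^L$, every $j$, and every $w$ of level $\kappa_j$, Algorithm~\ref{alg} finds a certificate and is defined for all time, and the closed loop \eqref{eq:plant} satisfies
\begin{align}
u(t)\in\cU,\quad x(t)&\in\Omega&&\text{for all }t\ge0,\\
\hat W(t)&=W&&\text{for all }t\ge T_W,\\
x(t)&\in\cT_j&&\text{for all }t\ge T^*+2\tau .
\end{align}
In particular, the settling time is less than $\bar T+2\tau$, uniformly in the initial weights, the adversary, and the initial states satisfying \eqref{eq:feas}.
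\end{theorem}

\begin{proof}
The input constraint holds by construction. Theorem~\ref{thm:critic} gives $\hat W(t)=W$ for $t\ge T_W$, and hence for $t\ge\tau$.

Put $k=\lfloor T^*/\tau\rfloor+1$. Then $k\le K$ and $T^*<k\tau\le T^*+\tau$, so an informed strategy meets the deadline $k\tau$. In particular, $x_0\in\Omega\ominus\epsilon$. On $[0,\tau]$ the state moves by at most $\tau M$, so it stays in $\Omega$, and $\|z_0-x_0\|\le h$. By Lemma~\ref{lem:complete}, Algorithm~\ref{alg} finds $k_0\le k$ with $\sigma_0\in\Sigma_0$.

Suppose that $\sigma_i=(z_i,j_i,k_i)\in\Sigma_0$, with $z_i=[x((i+1)\tau)]$ and $j_i\le j$. This holds for $i=0$. By Lemma~\ref{lem:sound}, the next rounded state lies in $\cP_j(z_i,v_i)$. Hence $\sigma_{i+1}$ is defined and $j_{i+1}\le j$. By Lemma~\ref{lem:zero}(a), $\sigma_{i+1}\in\Sigma_0$. The hypothesis therefore holds for all $i$.

On $[(i+1)\tau,(i+2)\tau]$, Lemma~\ref{lem:sound} gives $x(t)\in z_i+h\B\subset\Omega$. If $i\ge k_0$, then $k_i=0$, so $z_i+h\B\subset\cT_{j_i}\subset\cT_j$. Thus $x(t)\in\cT_j$ for all $t\ge(k_0+1)\tau$, and $(k_0+1)\tau\le T^*+2\tau$.
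\end{proof}

\begin{remark}[Certified region and warm start]
Condition \eqref{eq:feas} need not be checked in advance. Whenever step~2 succeeds, the last two paragraphs of the proof give confinement from time $\tau$ on and the deadline $(k_0+1)\tau$. The zero set of the critic is therefore a certified region, and \eqref{eq:feas} says how large it is. No warm start is needed because $T_W$ does not depend on $\hat W(0)$: learning ends before the state can use up the slack.
\end{remark}

\subsection{Explicit Deadlines and Residual Sets}

The first corollary specializes Theorem~\ref{thm:main} to the HJI setting of \cite{VD}.

\begin{corollary}[HJI setting]\label{cor:hji}
Let Assumption~\ref{ass:plant} hold, with $\cZ$ given by \eqref{eq:ell}. Let a positive definite $V\in C(\Omega)\cap C^1(\Omega\setminus\{0\})$ satisfy \eqref{eq:hji} and $V(x)\le c_V\|x\|^2$ for all $x\in\Omega$ with $\|x\|\ge r_->0$. Put
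\[
\Phi(s)=c_\alpha s^\alpha+c_\beta s^\beta,\quad c_\alpha=b_\alpha c_V^{-\alpha},\quad c_\beta=b_\beta c_V^{-\beta},
\]
and $\Omega_s=\{x\in\Omega:V(x)\le s\}$. Let $\Omega_c\subset\inte\Omega$, $\vartheta\in(0,1)$, and $\cT_j=\Omega_{\nu_j}$, where $\nu_1\le\dots\le\nu_J\le c$ and
\begin{equation}\label{eq:nu}
\nu_j>\max_{\Omega\cap r_-\B}V,\qquad\vartheta\,\Phi(\nu_j)>(\kappa_j+2\mu)^2 .
\end{equation}
Then, for all small $\epsilon>0$ and all $x_0\in\Omega_c$, the benchmark $T^*$ in \eqref{eq:feas} is at most
\[
T_c:=\frac1{(1-\vartheta)c_\alpha(1-\alpha)}+\frac1{(1-\vartheta)c_\beta(\beta-1)} .
\]
Under Assumption~\ref{ass:data} and with $\bar T>T_c$, Theorem~\ref{thm:main} thus applies on all of $\Omega_c$ and gives the deadline $T_c+2\tau$.
\end{corollary}

\begin{proof}
Choose $\nu_j'<\nu_j$ still satisfying \eqref{eq:nu}. On the compact shell $\{x\in\Omega:\nu_j'\le V\le c\}$ one has $\|x\|\ge r_-$ and $Q\ge\Phi(V)$. For $w\in(\kappa_j+2\mu)\cZ$, \eqref{eq:hji} gives there
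\begin{align*}
\nabla V^\top F(x,u^*(x),w)&\le-\Phi(V)+(\kappa_j+2\mu)^2\\
&<-(1-\vartheta)\Phi(V).
\end{align*}
By compactness, the strict inequality persists for all $j$ when $u^*$ is replaced by a sufficiently close Lipschitz feedback with values in $\bar\cU$, and a sufficiently small $e$ is added to $F$. This feedback is an informed strategy. Against level $\kappa_j+2\mu$ it keeps $\Omega_c$ and $\Omega_{\nu_j'}$ invariant, and by Lemma~\ref{lem:comp} it takes the first set into the second within time $T_c$. Finally, $\Omega_c\subset\Omega\ominus\epsilon$ and $\Omega_{\nu_j'}\subset\cT_j\ominus\epsilon$ for small $\epsilon$.
\end{proof}

\begin{remark}
The residual constant of \cite[Thm.~3]{VD} contains the adversarial bound, the approximation error, a bound on the mismatch between the implemented and ideal policies, and a bound on the rate of the critic transient. In \eqref{eq:nu}, only the adversarial level and the prescribed inner radius remain.
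\end{remark}

For pure FDI attacks, feasibility follows from open-loop controllability, and no value function is needed.

\begin{corollary}[Pure FDI attacks]\label{cor:fdi}
Let Assumption~\ref{ass:plant} hold, with $\cZ$ given by \eqref{eq:box}, $J=1$, and $0\in\inte\cT_1$. Let $f$ be differentiable at the origin, with $(Df(0),g(0))$ stabilizable, and let $0\le\kappa'<\lambda$. Suppose that from each point of a compact set $\mathcal K$ some open-loop input with $\|v(t)\|_\infty\le\lambda-\kappa'$ steers $\dot x=f(x)+g(x)v$ asymptotically to the origin inside $\inte\Omega$. Then there is $T_0<\infty$ such that $T^*_\epsilon(x_0;f,\kappa')\le T_0$ on $\mathcal K$ for all small $\epsilon>0$. If these inputs reach the origin within a common time, $T_0$ can be taken equal to it.
\end{corollary}

\begin{proof}
The informed input $u=v-a$ lies in $\bar\cU$ and gives $\dot x=f+gv+e$. Choose $\mathbf K$ such that $Df(0)+g(0)\mathbf K$ is Hurwitz. There is a small Lyapunov ellipsoid $\mathcal E\subset\inte\cT_1$ on which $\|\mathbf Kx\|_\infty<\lambda-\kappa'$, and on whose boundary $f+g\mathbf Kx$ points strictly inward. Under $v=\mathbf Kx$ it is invariant for all small $e$.

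Each given open-loop trajectory reaches $\inte\mathcal E$ at a finite time. By Gr\"onwall's inequality, the same input does so at the same time from all nearby states and for all small $e$, while keeping a positive distance from $\partial\Omega$. Switch to $v=\mathbf Kx$ at that time. A finite subcover of $\mathcal K$ yields $T_0$ and a common bound on $\epsilon$.
\end{proof}

With $\kappa'=\kappa_1+2\mu$ and $\bar T>T_0$, this verifies \eqref{eq:feas} for arbitrarily small residual balls under persistent attacks. If the attack amplitude is $\bar a$ both in the data and in deployment, an actuator reserve of $3\bar a$ is sufficient, where an informed strategy needs only $\bar a$.

\section{Optimality of the Attack Margin}

\subsection{The Loss Cannot Be Lowered}

In the next theorem the controller may choose its experiments, adapt online, and know that the plant is one of two given candidates. It is only required to be causal in the measured state and to have well-defined trajectories.

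\begin{theorem}[Sharpness of $2\mu$]\label{thm:sharp}
Let $\kappa\ge0$, $\mu>0$, $\lambda\ge\kappa+2\mu$, and $0<\theta<2\mu$. Take $n=2$, $m=J=1$, $g=\col(0,1)$, $\cZ$ as in \eqref{eq:box}, $\Omega=[-1,4]\times[-3,3]$, $\cT_1=\B$, and $x_0=(3,0)$. There are two drifts $f^\pm$ satisfying Assumption~\ref{ass:plant} with the following properties.

(a) $T^*_\epsilon(x_0;f^\pm,\kappa+2\mu-\theta)<\infty$ for all small $\epsilon>0$.

(b) Under suitable attacks of level $\mu$, every experiment in $\Omega$ produces the same data on both plants.

(c) Every causal controller that is given the same data on both plants fails on one of them from $x_0$, under a finite-energy attack of level $\kappa$: the state leaves $\Omega$ or never enters $\cT_1$. A randomized controller fails on one of them with probability at least $1/2$.

Hence no learner satisfies Theorem~\ref{thm:main} with $2\mu$ replaced by $2\mu-\theta$.
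\end{theorem}

\begin{proof}
Let $\psi(s)=\min\{1,\max\{0,s\}\}$ and $\sat(s)=\psi(s)-\psi(-s)$. Put $\chi=\psi(x_1-1)$, $\pi_\pm=\psi(\pm x_2-1)$, $P=\lambda-\kappa+\theta$, and $c=\theta/10$. On $\Omega$, define
\begin{equation}\label{eq:example}
\begin{aligned}
f_1^\pm&=-c\,x_1\big(1-\chi\cdot(1-\pi_+-\pi_-)\big),\\
f_2^\pm&=\chi\cdot\big(P\sat(x_2)\pm2\mu\,\pi_\mp\big),
\end{aligned}
\end{equation}
and take bounded Lipschitz extensions. The reflection $(x_2,u,a)\mapsto-(x_2,u,a)$ exchanges the two plants on $\Omega$.

(a) Apply Corollary~\ref{cor:fdi} to $f^+$ with $\kappa'=\kappa+2\mu-\theta$, so that $\lambda-\kappa'=P-2\mu\ge\theta$. The pair formed by $Df^+(0)=\diag(-c,0)$ and $g$ is stabilizable. Since $f_2^+\le0$ for $x_2\le0$, the input $v=-\theta$ brings $x_2$ to $-2$. The input $v=\chi\cdot(P-2\mu)$ holds it there while $\dot x_1=-cx_1$. Once $x_1\le1$, one has $\chi=0$. The input $v=\theta$ then returns $x_2$ to zero, and $v=0$ lets $x_1$ tend to zero. This trajectory stays in $\inte\Omega$. The claim for $f^-$ follows by reflection.

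(b) The attacks $a^\pm=\mp\mu\chi\cdot(\pi_++\pi_-)$ have level $\mu$, and $f^++ga^+=f^-+ga^-$ on $\Omega$.

(c) Let the attack be zero until the first time $t_1$ at which $|x_2|=1$. Up to that time both plants obey $x_1=3$ and $\dot x_2=Px_2+u$, so the controller produces the same trajectory on both. If $t_1=\infty$, the state never enters $\cT_1$. Otherwise, attack the plant $f^\pm$ with $a=\pm\kappa$ on $[t_1,t_1+3/\theta]$ and with $a=0$ afterwards.

Suppose that $x_2(t_1)=1$ and that the plant $f^+$ stays in $\Omega$ on this interval. Then $x_1\ge3\exp(-3/10)>2$, so $\chi=1$. Whenever $x_2\ge1$,
\[
\dot x_2=P+u+\kappa\ge\theta,
\]
and $\dot x_2$ is also positive for $x_2$ slightly below $1$. Hence $x_2(t_1+3/\theta)\ge4$, a contradiction. If $x_2(t_1)=-1$, the plant $f^-$ leaves $\Omega$ in the same way. For a randomized controller this argument applies to each realization, so the two failure probabilities sum to at least one.
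\end{proof}

For $\kappa=\mu=\bar a$, the theorem shows that the reserve $3\bar a$ is also necessary in the worst case. The same example explains the two departures from the design of \cite{VD}.

\begin{remark}[A rank condition on critic features is not enough]\label{rem:rank}
Take $\kappa=0$ and record attack-free windows near the origin, where both plants obey $\dot x=\col(-cx_1,u)$. By (c), no controller succeeds on both plants from such a stack, although both are feasible by (a). Yet the stack can satisfy the rank condition \cite[Assumption~4]{VD} on the feature increments $\Delta\phi$, for any linearly independent basis $\phi$ that is real analytic on $\R^2$ with $\phi(0)=0$. Indeed, suppose that $V=p^\top\phi$ has zero increment on all these windows. Then $V(x)=V(\exp(-c\Delta T)x_1,0)$ for all small $x$. Iteration gives $V=0$ near the origin, so $p=0$. Finitely many of the increments therefore span the weight space.
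\end{remark}

\begin{remark}[Continuous static policies are not enough]\label{rem:cont}
Take $\kappa=0$ and replace the second entry of \eqref{eq:example} by $\chi\cdot(P\sat(x_2)+2\mu(\pi_--\pi_+))$. The proof of (a), applied on the side given by the sign of $x_2$, shows that Theorem~\ref{thm:main} with unpoisoned data covers the whole segment $\{3\}\times[-1,1]$. On this segment $\dot x_1=0$ and $\dot x_2=Px_2+u$, with $P>\lambda$. By the intermediate value theorem, every continuous static feedback has an equilibrium there. This includes the hyperbolic-tangent policy of any $C^1$ critic with constant weights.
\end{remark}

\subsection{Optimality for Every Apparent Drift}

Theorem~\ref{thm:sharp} concerns a worst case. The next result applies to every drift $\bar f$ that the data may display. Let $\mathcal F_\mu(\bar f)$ be the set of drifts $\bar f+G\omega$, where $\omega:\R^n\to\mu\cZ$ is Lipschitz, with any constant, and $\omega(0)=0$. The attack $w=-\omega(x)$ disguises each of them as $\bar f$. A \emph{sampled-data controller} has an arbitrary fixed period, and holds on each period an input that is a deterministic function of all samples taken so far. It may therefore adapt online.

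\begin{theorem}[Optimality among sampled-data controllers]\label{thm:every}
Let $n\ge3$, and let $\bar f$ and $g$ satisfy Assumption~\ref{ass:plant}. Suppose that one sampled-data controller meets the deadline $T<\bar T$ from $x_0$ at levels $\bk$ with slack $2\epsilon$, for every drift in $\mathcal F_\mu(\bar f)$. Then
\begin{equation}\label{eq:every}
T^*_\epsilon(x_0;\bar f,\bk+\mu)\le T .
\end{equation}
If, moreover, $\|y-\bar f\|\le\epsilon/8$ on $\cS$ and the constants $M,\ell$ are chosen for $\bar f$, then Algorithm~\ref{alg} meets the deadline $T+2\tau$ from $x_0$ at levels $\bk$, with zero slack, for every drift in $\mathcal F_\mu(\bar f)$.
\end{theorem}

\begin{proof}
For $\mu=0$, \eqref{eq:every} is immediate, so let $\mu>0$. It suffices to show that the given controller meets the deadline $T$ on $\bar f$ at levels $\bk+\mu$ with slack $\epsilon$. Suppose that it does not. Then there are an index $j$, a signal $w$ of level $\bar\kappa:=\kappa_j+\mu$, a signal $e$ with $\|e\|\le\epsilon$, and a time $t^*$ such that $x(t^*)\notin\mathcal X\ominus\epsilon$. Here either $\mathcal X=\Omega$, or $\mathcal X=\cT_j$ and $t^*\ge T$. Keep the piecewise constant input $u$ of this run, and restrict attention to finitely many periods covering $[0,t^*]$. Write $\bar F$ for \eqref{eq:plant} with drift $\bar f$.

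\emph{Step 1: a polygonal run with the same samples.} On each period, approximate $w$ and $e$ in $L^1$ by continuous signals $\tilde w$ and $\tilde e$ with values in $\bar\kappa\cZ$ and $\epsilon\B$, such that $\tilde w=0$ at both ends. Solve the dynamics from the same initial sample, and add the affine function of time that vanishes at the start and restores the final sample. By Gr\"onwall's inequality, for a good enough approximation the resulting $C^1$ arc $\tilde x$ satisfies
\begin{equation}\label{eq:poly}
\sup\|\tilde x-x\|<\epsilon,\qquad\sup\|\dot{\tilde x}-\bar F(\tilde x,u,\tilde w)\|<2\epsilon .
\end{equation}
Replace $\tilde x$ and $\tilde w$ by their piecewise affine interpolants on a fine partition with at least three pieces per period. Then \eqref{eq:poly} still holds on each piece. It also survives small displacements of the \emph{free} vertices, meaning those not at sampling instants.

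\emph{Step 2: general position.} Displace the free vertices in chronological order. At each stage, let $\Pi$ consist of the origin, all the samples, and the edges already fixed. The next free vertex $p$ is joined to the preceding vertex $b$, and possibly to a following sample $b'$. Choose $p$ outside every affine subspace spanned by $b$ or $b'$ together with one of the listed points or edges of $\Pi$. These finitely many subspaces have dimension at most two, so an arbitrarily small displacement suffices when $n\ge3$.

The new edges then meet $\Pi$ only at $b$ and $b'$. If there are two new edges, then $b$ is free, so $b\ne b'$, and $p$ is off the line through them. The two edges thus meet only at $p$. In the final polygon, distinct edges meet only at endpoints. Moreover, a point that is visited twice, or that equals the origin, is visited only at sampling instants.

\emph{Step 3: moving part of the attack into the drift.} Set
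\[
\omega(\tilde x(t))=\frac\mu{\bar\kappa}\,\tilde w(t),\qquad\omega(0)=0 .
\]
This is well defined because $\tilde w$ vanishes at sampling instants. The map is affine on each of finitely many segments that meet only at endpoints, so it is Lipschitz. Extend each coordinate to a Lipschitz function on $\R^n$, and compose with the metric projection onto $\mu\cZ$. Then $f=\bar f+G\omega\in\mathcal F_\mu(\bar f)$.

By \eqref{eq:poly}, $\tilde x$ is the trajectory of the plant $f$ under the input $u$, the adversary $(\kappa_j/\bar\kappa)\tilde w$ of level $\kappa_j$, and a perturbation of norm at most $2\epsilon$. Its samples are those of $x$, so the controller does generate $u$ along it. But $\tilde x(t^*)\notin\mathcal X\ominus2\epsilon$, which contradicts the hypothesis. This proves \eqref{eq:every}.

Finally, a trajectory of $\bar f+G\omega$ under level $\kappa_j$ is a trajectory of $\bar f$ under level $\kappa_j+\mu$. The sets \eqref{eq:post} depend on $\bk$ and $\mu$ only through $\bk+\mu$. Theorem~\ref{thm:main}, applied to $\bar f$ with levels $\bk+\mu$ and poisoning bound zero, gives the last claim.
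\end{proof}

\section{Benchmark Study}

The feasibility hypothesis is now verified analytically for the two-link manipulator of \cite[Sec.~VI]{VD}. No simulation is reported. The plant has $n=4$, $m=2$, $\lambda=8$, inertia matrix $\mathbf M(\mathbf q)>0$, and damping matrix $\mathbf D>0$. Its mechanical energy is
\[
H=\tfrac12\dot{\mathbf q}^\top\mathbf M\dot{\mathbf q}+8.5(1-\cos q_1)+2.6\big(1-\cos(q_1+q_2)\big).
\]
The attack and the disturbance torque used there both enter through the input channel. Their sum has level $0.95+0.14=1.09$ for the set \eqref{eq:box}.

Let $\Omega$ be defined by $|q_1|\le\pi$, $|q_1+q_2|\le\pi$, and $H\le5$, and let $\mathcal K=\Omega\cap\{H\le4\}$. Since $5<2\cdot2.6$, the angle constraints are never active, and the origin is the only unforced equilibrium in $\Omega$. Without input, $\dot H=-\dot{\mathbf q}^\top\mathbf D\dot{\mathbf q}$. By LaSalle's principle, $v=0$ steers every point of $\mathcal K$ to the origin inside $\inte\Omega$. The linearization is controllable because both joints are actuated. Hence Corollary~\ref{cor:fdi} applies for every $\kappa'<8$.

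Consequently, for every $\bar a<8/3$ and every ball about the origin contained in $\Omega$, a sufficiently dense stack recorded under level $\bar a$ yields confinement and fixed-time convergence to that ball. This holds from all of $\mathcal K$, for arbitrary initial weights and persistent attacks of level $\bar a$. It covers the level $1.09$ and the initial state $(0.70,-0.55,0.20,-0.15)$ of \cite{VD}, for which $H\approx2.07$. Since $\operatorname{rank}g(0)=2<4$, Proposition~\ref{prop:nohji} shows that the HJI equation posed in \cite{VD} has no smooth positive definite solution near the origin for this plant.

\section{Conclusion}

For input-constrained plants with unknown Lipschitz drift, informative replay data poisoned at level $\mu$ cost at most $2\mu$ of attack margin, and in the worst case no less. Within that margin, a critic-only learner matches the operating region, residual sets, and deadline of any informed controller with positive slack, up to two sampling periods. It does so from arbitrary weights, without assuming confinement or a smooth HJI solution. The results concern deadlines and residual sets, and optimality for an integral cost is not claimed. Whether compact critics can attain the same margin on structured high-dimensional plants remains open.

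\end{document}
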